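# Universal Sine Transform Based Preconditioners: Nearly Minimal Numbers of Outliers at Every Cluster Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be any symmetric positive definite matrix and let $0<\epsilon\le1$. We construct one positive definite matrix $B$, diagonalized by the sine transform, with the following property. If any other such matrix $C$ leaves $k$ eigenvalues of $C^{-1}A$ outside $[e^{-\rho},e^{\rho}]$, then $B^{-1}A$ has $O(\epsilon^{-5}k)$ eigenvalues outside $[e^{-(2+\epsilon)\rho},e^{(2+\epsilon)\rho}]$. This holds for all $C$ and all $\rho\ge0$ at once, with a large but absolute constant. The factor 2 is best possible, even for Toeplitz matrices. Thus $B$ clusters the spectrum whenever some sine transform based preconditioner does, and at essentially the same rate. In exact arithmetic, given bounds on the spectrum of $A$, a randomized algorithm achieves the guarantee for all $\rho\ge\eta$. Up to logarithmic factors and a constant depending on $\epsilon$, it uses $k_\eta+1$ products with $A$, where $k_\eta$ is the least possible number of outliers at radius $\eta\le1$. We also prove an analogue for the singular values of $A-B$ when $A$ is an arbitrary real square matrix.

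**Key Words.** Sine transform, preconditioning, clustered spectrum, Toeplitz matrix, diagonal plus low rank approximation.

**AMS(MOS) Subject Classifications.** 65F08, 65F10, 65F35, 15B05.

## 1 Introduction

We consider the preconditioned conjugate gradient (PCG) method for a symmetric positive definite system $A\mathbf x=\mathbf b$ of order $n$. With a preconditioner $B$, the method converges quickly if all but a few eigenvalues of $B^{-1}A$ lie close to 1, see Axelsson and Lindskog [1]. For $\rho\ge0$ we therefore define the number of *outliers at radius $\rho$* by

$$N(A,B;\rho)=\#\{j:\ |\log\lambda_j(B^{-1}A)|>\rho\}.$$

A sequence of preconditioners $B_n$ gives a *proper cluster* for $A_n$ if $N(A_n,B_n;\rho)$ is bounded in $n$ for each $\rho>0$. This property underlies the superlinear convergence of transform based methods. The growth of the bound as $\rho\to0$ governs the estimates of the rate.

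Let $S=\sqrt{2/(n+1)}\,[\sin(\pi ij/(n+1))]_{i,j=1}^n$ be the sine transform matrix. Let $\mathbf B$ be the algebra of matrices $S\Lambda S$ with $\Lambda$ real and diagonal, and let $\mathbf B_+$ consist of its positive definite members. Following the circulant construction of T. Chan [6], Chan, Ng and Wong [4] chose as preconditioner the matrix $s(A)\in\mathbf B$ nearest to $A$ in the Frobenius norm. They stressed that this choice is defined for general matrices. They proved that it is best conditioned when $SAS$ has Property A, and that it gives a proper cluster for Toeplitz matrices with a positive continuous generating function. In general, however, the Frobenius norm does not control outliers. We will exhibit a Toeplitz matrix for which $s(A)$ leaves about $n/4$ of them while the identity leaves one.

Later work treated generating functions with zeros. The preconditioners use samples of the function or information on its zeros, as in [8, 13, 17], or a kernel suited to the order of the zeros, as in the circulant constructions [5, 15]. Oseledets and Tyrtyshnikov [14] proposed to aim at the outliers directly, by approximating the transformed matrix by a diagonal plus a low rank matrix. Tudisco, Di Fiore and Tyrtyshnikov [20] extended this approach to other algebras. Their rank estimates concern special classes of matrices. Convex relaxation recovers an exact decomposition with a semidefinite low rank part under an incoherence assumption [16], and minimizing the rank of such a part is NP-hard [21]. For general $A$, Jambulapati et al. [11] compute a nearly best conditioned diagonal preconditioner, and Doğan, Ergür and Tsigaridas [9] minimize condition numbers over more general groups. A nearly optimal condition number does not imply any clustering.

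Our aim is a single rule that clusters the spectrum as well as the algebra permits, for every matrix. Put

$$N_*(A;\rho)=\min_{C\in\mathbf B_+}N(A,C;\rho).$$

The minimizer depends on $\rho$. Nevertheless, for $0<\epsilon\le1$ we will construct one $B\in\mathbf B_+$ such that

$$N\big(A,B;(2+\epsilon)\rho\big)\le\Gamma_\epsilon\,N_*(A;\rho)\qquad\text{for all }\rho\ge0, \tag{1}$$

where $\Gamma_\epsilon=O(\epsilon^{-5})$ depends on $\epsilon$ alone. We call such a $B$ *universal*. No number smaller than 2 can replace $2+\epsilon$.

We will also show that (1), restricted to $\rho\ge\eta$, can be achieved with $1+N_*(A;\eta)$ products with $A$, up to logarithmic factors for fixed $\epsilon$. The algorithm is randomized, assumes exact arithmetic, and needs bounds on the spectrum. For Toeplitz matrices with polynomially bounded norms and inverse norms, a proper cluster is obtained in $n(\log n)^{O(1)}$ operations whenever the algebra can give one. To our knowledge, no earlier construction was known to give a proper cluster for every sequence of positive definite matrices that admits one.

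The construction has three steps. We first show that minimizing a log-determinant divergence gives (1) with an additive error in the radius. We then apply this result to a matrix of order $2n$ that magnifies small radii. Finally we merge the answers obtained at different magnifications.

Several tools are borrowed. The divergence, and fixed point iterations for the means that it defines, are studied by Chebbi and Moakher [7] and Sra [19]. Bock and Andersen [3] use a related divergence to choose low rank corrections of a given preconditioner. The matrix of order $2n$ is, up to scale, Siegel's representation [18] of a point of the matrix upper half plane, and our use of it resembles the barycenter of Douady and Earle [10]. The merging step is in the spirit of Lepski's method [12]. The algorithm uses a decreasing shift, as in [11], and the diagonal estimator of [2].

The construction is given in §2 and its cost in §3. Consequences for the PCG method and for Toeplitz systems are drawn in §4. The examples that show the failure of $s(A)$ and the sharpness of the factor 2 are in §5.

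## 2 Universal Sine Transform Preconditioner

In this section and the next we replace $A$ by $SAS$, so that $\mathbf B$ becomes the algebra of diagonal matrices. Positive definite matrices are understood to be real and symmetric, and $\preceq$ is the semidefinite order.

Let $\nu(X)$ be the number of positive eigenvalues of a symmetric matrix $X$. By the minimax principle, $\nu$ is monotone, subadditive and invariant under congruence. For positive definite $X$ and $Y$ we have

$$\nu(X-Y)=\nu(Y^{-1}-X^{-1}), \tag{2}$$

because both sides count the eigenvalues of $Y^{-1}X$ that exceed 1.

**Lemma 1** *The count $N(X,Y;\rho)$ is symmetric in $X$ and $Y$ and invariant under simultaneous congruence, and $N(X,Y;0)=\operatorname{rank}(X-Y)$. Moreover,*

$$N(X,Z;\rho+\rho')\le N(X,Y;\rho)+N(Y,Z;\rho'), \tag{3}$$

$$N(X+\mu I,Y+\mu I;\rho)\le N(X,Y;\rho)\qquad(\mu\ge0). \tag{4}$$

**Proof:** All the statements follow from $N(X,Y;\rho)=\nu(X-e^\rho Y)+\nu(Y-e^\rho X)$. For (3), write $X-e^{\rho+\rho'}Z=(X-e^\rho Y)+e^\rho(Y-e^{\rho'}Z)$, and argue likewise with $X$ and $Z$ interchanged. □

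We write $d(X,Y)$ for the least $\rho$ with $N(X,Y;\rho)=0$. This is the Thompson metric.

We need a slightly wider class of algebras. Let $\mathbf D$ be the algebra of block diagonal matrices for a fixed partition of the indices into sets of size at most two, and let $\mathbf D_+$ consist of its positive definite members. Let $s(X)$ be the block diagonal part of $X$. For blocks of size one, this is the operator of [4] written in the sine basis.

**Definition 1** *For positive definite $A$ and $B\in\mathbf D_+$, put*

$$F(A,B)=\tfrac12\big[s\big((A+B)^{-1}\big)\big]^{-1}.$$

*We say that $B$ is $\delta$-balanced for $A$ if $d(F(A,B),B)\le\delta$.*

Let $M=B^{-1/2}AB^{-1/2}$ and $P=(I+M)^{-1}$. Then $F(A,B)=B^{1/2}(2s(P))^{-1}B^{1/2}$, so $B$ is $\delta$-balanced exactly when

$$e^{-\delta}I\preceq2s(P)\preceq e^{\delta}I. \tag{5}$$

A 0-balanced matrix always exists. Indeed, the function

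$$\log\det(A+B)-\tfrac12\log\det(AB)=\sum_j\log\big(\lambda_j(M)^{1/2}+\lambda_j(M)^{-1/2}\big)$$

has compact sublevel sets in $\mathbf D_+$, and at a minimizer $s((A+B)^{-1})=\frac12B^{-1}$.

The advantage of (5) is that $0\prec P\prec I$. An outlier, however extreme, has only a bounded effect on $P$.

**Theorem 1** *Let $0<\sigma\le1$, and let $B$ be $\delta$-balanced for $A$ with $\delta\le\sigma/5$. Then for all $C\in\mathbf D_+$ and $\rho\ge0$,*

$$N(B,C;\rho+\sigma)\le\frac9\sigma N(A,C;\rho),\qquad N(A,B;2\rho+\sigma)\le\frac{10}\sigma N(A,C;\rho).$$

**Proof:** Put $\Delta=B^{-1/2}CB^{-1/2}\in\mathbf D_+$, $k_+=\nu(M-e^\rho\Delta)$ and $k_-=\nu(e^{-\rho}\Delta-M)$. Then $k_++k_-=N(A,C;\rho)$. By (2), the matrices

$$W_+=(I+e^\rho\Delta)^{-1}-P,\qquad W_-=P-(I+e^{-\rho}\Delta)^{-1}$$

have $k_+$ and $k_-$ positive eigenvalues respectively. Since $W_\pm\preceq I$, we have $\operatorname{tr}(EW_\pm)\le k_\pm$ for every orthogonal projector $E$.

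Let $E_+$ be the spectral projector of $\Delta$ for its eigenvalues below $e^{-\rho-\sigma}$, and $E_-$ the one for its eigenvalues above $e^{\rho+\sigma}$. Both lie in $\mathbf D$, so $\operatorname{tr}(E_\pm P)=\operatorname{tr}(E_\pm s(P))$. By (5),

$$k_+\ge\Big(\frac1{1+e^{-\sigma}}-\frac{e^\delta}2\Big)\operatorname{tr}E_+,\qquad k_-\ge\Big(\frac{e^{-\delta}}2-\frac1{1+e^{\sigma}}\Big)\operatorname{tr}E_-.$$

Each coefficient is at least

$$\tfrac12\big[\tanh(\sigma/2)-(e^{\sigma/5}-1)\big]\ge\tfrac\sigma2\big[\tanh(1/2)-(e^{1/5}-1)\big]\ge\sigma/9.$$

As $\operatorname{tr}E_++\operatorname{tr}E_-=N(B,C;\rho+\sigma)$, the first inequality follows. The second then follows from (3). □

For $\rho\ge1$, Theorem 1 already gives (1). For small $\rho$ we must take $\sigma\le\epsilon\rho$, and we lose a factor $1/\rho$ in the count. The next device removes this loss.

**Definition 2** *For a real $n$-by-$n$ matrix $H$ and $\tau>0$, let*

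$$\mathcal L_\tau(H)=\begin{pmatrix}\tau^2I+H^tH&-H^t\\-H&I\end{pmatrix}.$$

*This is the matrix of the positive definite form $\tau^2\|\mathbf u\|^2+\|\mathbf v-H\mathbf u\|^2$. Let $\mathbf D^{(2)}$ be the block diagonal algebra of order $2n$ with blocks $\{j,n+j\}$. The slope of a positive definite 2-by-2 block $(q_{ab})$ is $-q_{12}/q_{22}$.*

If $G=\operatorname{diag}(g_j)$, then $\mathcal L_\tau(G)\in\mathbf D^{(2)}_+$ and its $j$th block has slope $g_j$.

**Lemma 2** *(i) If at most $k$ singular values of $H-G$ exceed $r$, then*

$$N(\mathcal L_\tau(H),\mathcal L_\tau(G);r/\tau)\le2k.$$

*(ii) If $g$ is a real number and a 2-by-2 block $Q$ satisfies $d(Q,\mathcal L_\tau(g))\le t$, then its slope $z$ satisfies $|z-g|\le\tau te^{2t}$.*

**Proof:** Substitute $\mathbf u=\mathbf u'/\tau$ and $\mathbf v=\mathbf v'+G\mathbf u'/\tau$. This congruence takes $\mathcal L_\tau(G)$ to $I$ and $\mathcal L_\tau(H)$ to $\mathcal L_1((H-G)/\tau)$. By the singular value decomposition, the latter is orthogonally similar to the direct sum of the blocks $\mathcal L_1(h)$, where $h$ runs over the singular values of $(H-G)/\tau$. Such a block has determinant 1 and trace $2+h^2$. Its eigenvalues are therefore $e^{\pm y}$ with $2\sinh(y/2)=h$, and so $y\le h$. This proves (i).

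For (ii), the same substitution takes $Q$ to a matrix $Q'$ with slope $(z-g)/\tau$ and eigenvalues in $[e^{-t},e^t]$. Hence $|q'_{12}|\le\sinh t$ and $q'_{22}\ge e^{-t}$. Finally, $e^t\sinh t\le te^{2t}$. □

Each value of $\tau$ will serve a limited range of radii, apart from a set of exceptional indices. These sets may change with $\tau$, and their union may be too large. The next lemma merges the answers without accumulating the exceptions. For a vector $\mathbf x$, we write $\#\{|\mathbf x|>r\}$ for the number of its entries of modulus greater than $r$.

**Lemma 3** *Let $0<\theta\le1/40$ and $\mathbf x^0,\dots,\mathbf x^L\in\mathbf R^n$. In $O(n(L+1)^2)$ operations one can compute a vector $\mathbf x$ with $\|\mathbf x-\mathbf x^0\|_\infty\le1$ and the following property. Suppose that $\mathbf c\in\mathbf R^n$, $\rho>\theta^{L+1}$ and $b\ge0$ satisfy*

$$\#\{|\mathbf x^l-\mathbf c|>(1+16\theta)\rho+\theta^{l+2}\}\le b \tag{6}$$

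*for every $l\le L$ such that $l\le1$ or $\rho\le\theta^{l-1}$. Then*

$$\#\{|\mathbf x-\mathbf c|>(1+28\theta)\rho\}\le14b.$$

**Proof:** For $i<j$ put $w_{ij}=5\theta^{\min(j,i+2)}$. Let $m_0=0$ and

$$m_l=\max_{i<j\le l}\#\{|\mathbf x^i-\mathbf x^j|>w_{ij}\}.$$

The *class* of level $l$ is $\lceil\log_2(m_l+1)\rceil$, which is nondecreasing in $l$. Select level 0 and the last level of each class, and list the selected levels as $0=l_0<\dots<l_p=L$. Let $[\mathbf y]_w$ denote $\mathbf y$ with all entries of modulus greater than $w$ replaced by zero. Define

$$\mathbf x=\mathbf x^0+\sum_{h=1}^p\big[\mathbf x^{l_h}-\mathbf x^{l_{h-1}}\big]_{w_{l_{h-1}l_h}}. \tag{7}$$

The entries of the $h$th term are at most $5\theta^{a_h}$ in modulus, where $a_h=\min(l_h,l_{h-1}+2)$. Since $l_{h-1}<a_h\le l_h$, these exponents increase strictly. In particular $\|\mathbf x-\mathbf x^0\|_\infty\le5\theta/(1-\theta)\le1$.

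Now let $\mathbf c$, $\rho$ and $b$ be as stated. Let $l\ge0$ be the least integer with $\theta^{l+1}<\rho$. Then $l\le L$, and either $l=0$ or $\rho\le\theta^l$. So (6) holds at all levels up to $\min(l+1,L)$. For $i<j\le l$, all but $2b$ entries of $\mathbf x^i-\mathbf x^j$ are therefore at most $2.8\theta^j+2\theta^{i+2}\le w_{ij}$ in modulus. Hence $m_l\le2b$.

Let $j=l_q$ be the first selected level with $j\ge l$. It has the same class $a$ as $l$. The levels $l_1,\dots,l_q$ have distinct classes, so

$$m_j\le2^a-1\le2m_l,\qquad\sum_{h=1}^qm_{l_h}\le\sum_{i=0}^a(2^i-1)\le4m_l.$$

Discard the following indices:

- those at which one of the first $q$ terms of the sum in (7) is truncated;
- those at which $|\mathbf x^j-\mathbf x^l|>w_{lj}$, if $j>l$;
- those counted in (6) at level $l$ or, if $l<L$, at level $l+1$.

At most $4m_l+2m_l+2b\le14b$ indices are discarded.

Consider any remaining index. There $\mathbf x^l$, and $\mathbf x^{l+1}$ if it exists, are within $(1+17\theta)\rho$ of $\mathbf c$. The right side of (7), stopped at $h=q$, telescopes to $\mathbf x^j$. Every later term has $a_h\ge l+2$, unless it is the term from level $l$ to level $l+1$. After that term, if it occurs, the partial sum equals $\mathbf x^l$ or $\mathbf x^{l+1}$ at our index. The other later terms contribute at most $5\theta^{l+2}/(1-\theta)\le6\theta\rho$.

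Thus at our index $\mathbf x$ is within $6\theta\rho$ of $\mathbf x^l$, of $\mathbf x^{l+1}$, or of $\mathbf x^j$ with $j\ge l+2$. In the last case $\mathbf x^j$ is within $w_{lj}=5\theta^{l+2}\le5\theta\rho$ of $\mathbf x^l$. The total distance from $\mathbf c$ is at most $(1+28\theta)\rho$. □

We can now prove the main theorem. For $0<\epsilon\le1$ put

$$\theta=\epsilon/40,\qquad\Gamma_\epsilon=1+\lceil14\cdot361\,\theta^{-5}\rceil.$$

**Theorem 2** *For every positive definite $A$ and $0<\epsilon\le1$, there is a $B\in\mathbf B_+$ such that*

$$N(A,B;(2+\epsilon)\rho)\le\Gamma_\epsilon\,N(A,C;\rho)\qquad\text{for all }C\in\mathbf B_+\text{ and all }\rho\ge0.$$

**Proof:** Fix $L\ge0$ and put $\delta=\theta^4/10$. We construct $B$ as follows.

1. Take a $\delta$-balanced diagonal matrix $B^0=\operatorname{diag}(e^{x^0_j})$ for $A$. Put $\mathbf x^1=\mathbf x^0$ and $M=(B^0)^{-1/2}A(B^0)^{-1/2}$.
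2. For $2\le l\le L$, put $\tau=\theta^{l-2}$ and take a $\delta$-balanced $Q^l\in\mathbf D^{(2)}_+$ for $\mathcal L_\tau(M)$. With $z_j$ the slope of its $j$th block, put $x^l_j=x^0_j+\log\max(z_j,\frac12)$.
3. Form $\mathbf x$ from $\mathbf x^0,\dots,\mathbf x^L$ by Lemma 3, and put $B=\operatorname{diag}(e^{x_j})$.

Let $C=\operatorname{diag}(e^{c_j})$ and $k=N(A,C;\rho)$. We verify (6) with $b=361\theta^{-5}k$. For $l\le1$, it follows from Theorem 1 with $\sigma=\theta^3$.

Let $l\ge2$ and $\rho\le\theta^{l-1}$, so that $\tau\le1$ and $\rho\le\theta\tau$. By Theorem 1 with $\sigma=\theta$, we have $|c_j-x_j^0|\le2\theta$ outside a set $Z$ of at most $9k/\theta$ indices. Let $G=\operatorname{diag}(g_j)$, where $g_j=e^{c_j-x^0_j}$ for $j\notin Z$ and $g_j=1$ for $j\in Z$. By Lemma 1,

$$N(M,G;\rho)\le k+|Z|\le10k/\theta.$$

Put $r=e^{3\theta}\rho$. Since $(e^\rho-1)G\preceq rI$, we have

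$$M-G-rI\preceq M-e^\rho G,\qquad G-M-rI\preceq e^{-\rho}G-M.$$

So at most $10k/\theta$ singular values of $M-G$ exceed $r$. Lemma 2(i) gives

$$N(\mathcal L_\tau(M),\mathcal L_\tau(G);r/\tau)\le20k/\theta. \tag{8}$$

Apply Theorem 1 in the algebra $\mathbf D^{(2)}$ with $\sigma=\theta^4/2$. It shows that, with at most $360\theta^{-5}k$ exceptions, the $j$th block of $Q^l$ is within distance

$$t=r/\tau+\theta^4/2\le2\theta$$

of $\mathcal L_\tau(g_j)$. For every such $j$, Lemma 2(ii) and $g_j\ge e^{-2\theta}$ give

$$y:=|z_j/g_j-1|\le e^{6\theta}\tau t\le3\theta.$$

In particular $z_j>1/2$. If also $j\notin Z$, then

$$|x^l_j-c_j|=|\log(z_j/g_j)|\le\frac y{1-y}\le e^{10\theta}\tau t=e^{13\theta}\rho+\tfrac12e^{10\theta}\theta^{l+2}.$$

For $\theta\le1/40$ we have $e^{13\theta}\le1+16\theta$ and $e^{10\theta}\le2$. Since $|Z|\le\theta^{-5}k$, this proves (6).

For $\rho>\theta^{L+1}$, Lemma 3 now yields $N(B,C;(1+\epsilon)\rho)\le14b$. The required inequality for these $\rho$ follows from (3).

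Finally, let $L\to\infty$ with $B^0$ fixed. The vectors $\mathbf x$ stay bounded, so a subsequence of the matrices $B$ converges in $\mathbf B_+$. The number of eigenvalues outside a closed interval is lower semicontinuous. Hence the limit satisfies the inequality for all $\rho>0$. Letting $\rho\downarrow0$ gives the case $\rho=0$. □

The same method treats the additive problem of [14, 20], without symmetry or definiteness. Let $R(X;\rho)$ be the number of singular values of $X$ that exceed $\rho$.

**Theorem 3** *For every real square matrix $A$ and $0<\epsilon\le1$, there is a $B\in\mathbf B$ such that*

$$R(A-B;(2+\epsilon)\rho)\le\Gamma_\epsilon\,R(A-C;\rho)\qquad\text{for all }C\in\mathbf B\text{ and all }\rho\ge0.$$

**Proof:** Scale $A$ so that $\|A\|_2\le1$. It suffices to treat $\rho\le1$, because the case $\rho=1$, $C=0$ makes the left side zero for all $\rho\ge1$.

For $0\le l\le L$, put $\tau=\theta^{l-2}$, and let $\mathbf x^l$ be the vector of slopes of a $(\theta^4/10)$-balanced matrix for $\mathcal L_\tau(A)$. Let $B=\operatorname{diag}(x_j)$, with $\mathbf x$ from Lemma 3.

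Let $C=\operatorname{diag}(c_j)$ and $k=R(A-C;\rho)$. At each level required in (6) we have $\rho/\tau\le\theta$. Lemma 2 and Theorem 1 with $\sigma=\theta^4/2$ give

$$|x_j^l-c_j|\le e^{4\theta}(\rho+\theta^{l+2}/2)$$

with at most $36\theta^{-4}k$ exceptions. So (6) holds with $b=36\theta^{-4}k$, and $R(B-C;(1+\epsilon)\rho)\le14b$ for $\rho>\theta^{L+1}$. Weyl's inequality for singular values gives the assertion for these $\rho$. We then let $L\to\infty$ as before. □

## 3 Cost of the Construction

We count operations in exact real arithmetic, with scalar powers and logarithms at unit cost. The only expensive task in §2 is to find balanced matrices. We do this for $A+\mu I$ while $\mu$ decreases slowly. Each iterate is then nearly balanced, so by Theorem 1 it preconditions the systems needed to compute the next one.

Assume that $I\preceq A\preceq KI$ and $0<\delta\le1/5$. Put

$$\beta=\delta/3,\quad\mu_0=K/\beta,\quad\Lambda=\log(2\mu_0),\quad\alpha=\beta/\Lambda,\quad\xi=\alpha\beta/2,$$

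and let $\mu_t=\mu_0e^{-\xi t}$ and $A_t=A+\mu_tI$.

**Algorithm 1:**

1. Set $B_0=\mu_0I$ and $t=0$.
2. While $\mu_t>\beta/2$: find $\tilde F\in\mathbf D_+$ with $d(\tilde F,F(A_t,B_t))\le\xi$, set $B_{t+1}=\tilde F^{\,1-\alpha}$, and increase $t$ by one.
3. Return $B_t$.

**Lemma 4** *Let $0<\zeta<1/2$ and $\ell=\log(nK/(\delta\zeta))$. Algorithm 1 has a randomized implementation which, with probability at least $1-\zeta$, returns a $\delta$-balanced matrix for $A$ after*

$$O\Big(\delta^{-6}\ell^6\inf_{C\in\mathbf D_+,\ \rho\ge0}\big[N(A,C;\rho)+e^\rho\big]\Big)$$

*products with $A$. It uses $O(n)$ further operations per product and does not need to know the infimum.*

**Proof:** We first show that all iterates are nearly balanced. The map $F$ is monotone in each argument and jointly homogeneous of degree one. Hence

$$d(F(A,B),F(A',B'))\le\max\{d(A,A'),d(B,B')\}. \tag{9}$$

By the Löwner–Heinz inequality, $d(X^{1-\alpha},Y^{1-\alpha})\le(1-\alpha)d(X,Y)$.

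We have $F(I,I)=I$, $d(A_t,I)\le\Lambda$ and $(1-\alpha)(\Lambda+\xi)\le\Lambda$. By (9) and induction, $d(B_t,I)\le\Lambda$ for all $t$. Put $F_t=F(A_t,B_t)$ and $G_t=F_t^{1-\alpha}$. Then

$$d(G_t,F_t)=\alpha\,d(F_t,I)\le\beta.$$

Let $r_t=d(G_t,B_t)$. Since $\mu_0I\preceq F_0\preceq(\mu_0+K/2)I$, we have $r_0\le3\beta/2$. Also $d(B_{t+1},G_t)\le\xi$ and $d(A_{t+1},A_t)\le\xi$, and therefore $d(B_{t+1},B_t)\le r_t+\xi$. By (9),

$$r_{t+1}\le d(G_{t+1},G_t)+\xi\le(1-\alpha)(r_t+\xi)+\xi\le(1-\alpha)r_t+\alpha\beta.$$

So $r_t\le3\beta/2$ throughout, and $B_t$ is $(5\beta/2)$-balanced for $A_t$. At termination $d(A_t,A)\le\beta/2$, so by (9) the output is $\delta$-balanced for $A$. The number of steps is $O(\delta^{-2}\ell^2)$.

It remains to find $\tilde F$. Put $M_t=B_t^{-1/2}A_tB_t^{-1/2}$ and $P=(I+M_t)^{-1}$. By (5), $s(P)\succeq0.4I$. Suppose that a symmetric $\tilde P\in\mathbf D$ agrees with $s(P)$ entrywise to within $\xi/20$. Since the blocks have size at most two, $\|\tilde P-s(P)\|_2\le\xi/10$ and so $d(\tilde P,s(P))\le\xi$. We may then take $\tilde F=B_t^{1/2}(2\tilde P)^{-1}B_t^{1/2}$.

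To obtain $\tilde P$, draw $p$ vectors $\mathbf w$ of independent random signs. For $a$ and $b$ in the same block, average $(P\mathbf w)_aw_b$ over these vectors, and symmetrize the result. For one vector the error is $\sum_{h\ne b}P_{ah}w_hw_b$. The signs $w_hw_b$ are independent and $\sum_hP_{ah}^2\le1$. By Hoeffding's inequality, the average has error greater than $\xi/40$ with probability at most $2\exp(-p\xi^2/3200)$. We use fresh vectors at each step. A union bound over entries and steps shows that $p=O(\delta^{-4}\ell^3)$ suffices.

Each $P\mathbf w$ is computed by the conjugate gradient method for $I+M_t$, started at zero and stopped when the residual norm is at most $\xi/40$. Since $I+M_t\succeq I$, this adds at most $\xi/40$ to the error of each entry.

To bound the number of iterations, take any $C$ and $\rho$, and let $k=N(A,C;\rho)$. By (4) and Theorem 1 with $\sigma=1$, the spectrum of $I+M_t$ lies in $J=[1,1+e^{2\rho+1}]$, apart from at most $10k$ larger eigenvalues $\lambda_i$. The factors $1-\lambda/\lambda_i$ have modulus at most 1 on $J$. Multiplying them by a Chebyshev polynomial for $J$ shows that $10k+O(e^\rho\log(2/\omega))$ iterations reduce the energy norm of the error by a factor $\omega$. As $\|M_t\|_2\le e^{2\Lambda}$ and $\|\mathbf w\|_2=\sqrt n$, the stopping test is met within $O(k+e^\rho\ell)$ iterations. The lemma follows on multiplying the numbers of steps, vectors and iterations. □

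**Theorem 4** *Fix $0<\epsilon\le1$. Let $0<\eta\le1$ and $0<\zeta<1/2$, and suppose that $I\preceq A\preceq KI$ with $K$ known. With probability at least $1-\zeta$, a matrix $B$ satisfying Theorem 2 for all $\rho\ge\eta$ can be computed with*

$$O_\epsilon\Big(\big[1+N_*(A;\eta)\big]\log^7\frac{2nK}{\eta\zeta}\Big)$$

*products with $A$, each accompanied by two sine transforms and $O(n)$ other operations.*

*If instead $A$ is any real square matrix with $\|A\|_2\le1$, the same holds for Theorem 3, with $K=1$, with $\min_CR(A-C;\eta)$ in place of $N_*(A;\eta)$, and with products by $A$ and $A^t$.*

**Proof:** Choose $L$ with $\theta^{L+1}<\eta\le\theta^L$, so that $L\le\log(1/\eta)$. Carry out the three steps in the proof of Theorem 2, using Lemma 4 with failure probability $\zeta/(L+1)$ in each call.

In the first call, the infimum in Lemma 4 is at most $N_*(A;\eta)+e$. In the other calls it is at most $20N_*(A;\eta)/\theta+e$, by (8) with $\rho=\eta$. A product with $\mathcal L_\tau(M)$ takes two products with $A$.

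The later calls also need spectral bounds. The proof of Lemma 4 gives $\|M\|_2\le h:=Ke^\Lambda$. The map $(\mathbf u,\mathbf v)\mapsto(\mathbf u,\mathbf v-M\mathbf u)$ and its inverse have norm at most $1+h$. Hence

$$\min(\tau^2,1)(1+h)^{-2}I\preceq\mathcal L_\tau(M)\preceq\max(\tau^2,1)(1+h)^2I.$$

Here $\eta\le\tau\le\theta^{-2}$. Balance is preserved when both matrices are multiplied by the same positive scalar, so Lemma 4 applies after scaling, with $\ell=O_\epsilon(\log(2nK/(\eta\zeta)))$. Summing over the calls and adding the cost of Lemma 3 gives the bound.

For Theorem 3 the argument is the same, with $h=1$ and with Lemma 2(i) in place of (8). □

## 4 Application to the PCG Method and Toeplitz Systems

We return to the original basis. Let $\rho_k(A,B)$ be the least radius at which $B$ leaves at most $k$ outliers, and let $\rho_k^*=\inf_{C\in\mathbf B_+}\rho_k(A,C)$. We take $\epsilon=1$ and write $\Gamma=\Gamma_1$.

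**Corollary 1** *The matrix $B$ of Theorem 2 satisfies $\rho_{\Gamma k}(A,B)\le3\rho^*_k$ for all integers $k\ge0$. In exact arithmetic, the errors $\mathbf e_q$ of the PCG method with this preconditioner satisfy*

$$\|\mathbf e_{\Gamma k+m}\|_A\le2\,e^{6\Gamma k\rho_0^*}\,\tanh^m(3\rho_k^*/2)\,\|\mathbf e_0\|_A\qquad(k\ge0,\ m\ge1).$$

**Proof:** Apply Theorem 2 with $\rho=\rho_k(A,C)$ and take the infimum over $C$. For the error bound, use the residual polynomial that has a factor $1-\lambda/\lambda_i$ for each outlier at radius $3\rho_k^*$, and a Chebyshev factor of degree $m$ for the cluster interval. By the case $k=0$, each linear factor has modulus at most $e^{6\rho_0^*}$ on the spectrum. □

Thus any algebraic or exponential decay of the radii that can be achieved in the algebra is achieved by $B$, with changed constants. If only a proper cluster is wanted, the first step of the construction suffices.

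**Theorem 5** *For positive definite matrices $A_n$ of order $n$, the following are equivalent.*

*(i) Some sequence of matrices in $\mathbf B_+$ gives a proper cluster.*

*(ii) For each $\rho>0$, $N_*(A_n;\rho)$ is bounded in $n$.*

*(iii) Every sequence of $\delta_n$-balanced matrices in $\mathbf B_+$ with $\delta_n\to0$ gives a proper cluster.*

*Suppose that these conditions hold and that $n^{-a}I\preceq A_n\preceq n^aI$ for all large $n$, with a known constant $a$. Then for large $n$ the $n$th term of such a sequence can be computed, with probability at least $1-n^{-2}$, from $O(\log^{12}n)$ products with $A_n$. The total cost is $O(n^2\log^{12}n)$ operations for general matrices and $O(n\log^{13}n)$ operations for Toeplitz matrices.*

**Proof:** Clearly (i) implies (ii), and (iii) implies (i) because balanced matrices exist. Assume (ii), let $B_n$ be $\delta_n$-balanced, and fix $0<\rho\le1$. Once $\delta_n\le\rho/5$, Theorem 1 gives $N(A_n,B_n;3\rho)\le10N_*(A_n;\rho)/\rho$. This proves (iii).

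For the cost, apply Lemma 4 to $n^aA_n$ with $\delta_n=1/(5\log n)$ and $\zeta=n^{-2}$. The infimum there is at most $N_*(A_n;1)+e=O(1)$. A sine transform and a Toeplitz product each take $O(n\log n)$ operations. □

Theorem 5 needs no generating function. When there is one, we obtain the following extension of [4, Theorem 4] to functions with zeros. Let $T_n(f)$ be the Toeplitz matrix formed from the Fourier coefficients of $f$.

**Corollary 2** *Let $f=pg$, where $p\not\equiv0$ is a nonnegative cosine polynomial and $g$ is positive, even, continuous and $2\pi$-periodic. For $\rho>0$, let $q(\rho)$ be the least degree of a cosine polynomial $h$ with $e^{-\rho}h\le f\le e^\rho h$. Then the universal preconditioners $B_n$ satisfy*

$$N(T_n(f),B_n;3\rho)\le3\Gamma q(\rho)\qquad\text{for all }n\text{ and all }\rho>0.$$

*Moreover, the matrices $T_n(f)$ satisfy the conditions of Theorem 5, including the spectral bounds for some $a$.*

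**Proof:** The Weierstrass theorem applied to $g$ shows that $q=q(\rho)$ is finite. For the corresponding $h$ we have $d(T_n(f),T_n(h))\le\rho$. We claim that $N_*(T_n(f);\rho)\le3q$, and for this we may assume $q\le n$.

Let $t_j$ be the Fourier coefficients of $h$. The matrix $S\operatorname{diag}\big(h(\tfrac{\pi j}{n+1})\big)S$ has entries $t_{i-j}-t_{i+j}-t_{2n+2-i-j}$; compare [4, Lemma 2]. It differs from $T_n(h)$ only in the first $q$ and the last $q$ rows. At most $q$ of its eigenvalues vanish, and we replace these by 1. The result is a matrix $C\in\mathbf B_+$ with $\operatorname{rank}(T_n(h)-C)\le3q$. The claim follows from (3). It gives the displayed bound and condition (ii).

For the spectral bounds, note that $f\ge c\,n^{-2\deg p}$ outside a subset of $[-\pi,\pi]$ of measure at most $\pi/n$, for some $c>0$. For a unit vector $\mathbf u$, the function $|\sum_ju_je^{ij\omega}|^2$ has mean 1 and is bounded by $n$. At least half of its mass therefore lies outside that subset. Hence $\frac c2n^{-2\deg p}I\preceq T_n(f)\preceq\|f\|_\infty I$. □

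The construction uses neither $f$ nor the positions of its zeros. If the exponent $a$ is unknown, the bounds $n^{\pm\log n}$ are valid for large $n$, and using them only raises the power of $\log n$ in the cost.

## 5 Examples and Concluding Remarks

The first example shows that the Frobenius optimal preconditioner is not universal, even on Toeplitz matrices. Let $\mathbf 1$ be the vector of ones and $T=I+n\mathbf 1\mathbf 1^t$. Then $N(T,I;0)=1$. For odd $j$, the $j$th eigenvalue of $s(T)$ is

$$1+n(S\mathbf 1)_j^2=1+\frac{2n}{n+1}\cot^2\frac{\pi j}{2(n+1)}.$$

This is at least 2 when $j\le(n+1)/2$. By (3), $N(T,s(T);\frac12)\ge n/4-1$.

The second example shows that the factor 2 cannot be lowered by any choice of preconditioner. It is related to the result of [11] that Jacobi scaling can square the optimal condition number.

**Theorem 6** *For every $0<\alpha<2$ and $\gamma\ge1$, there is a positive definite Toeplitz matrix $T$ such that no $B\in\mathbf B_+$ satisfies $N(T,B;\alpha\rho)\le\gamma N_*(T;\rho)$ for all $\rho>0$.*

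**Proof:** Let $T$ have first column $(1,0,\dots,0,y)^t$ with $0<y<1$. Then $T=I+y(\mathbf u\mathbf u^t-\mathbf v\mathbf v^t)$, where

$$\mathbf u=(1,0,\dots,0,1)^t/\sqrt2,\qquad\mathbf v=(1,0,\dots,0,-1)^t/\sqrt2.$$

The vector $S\mathbf u$ is supported on the odd indices and $S\mathbf v$ on the even ones. The squares of their entries are at most $4/(n+1)$.

Suppose that $B$ satisfies the inequality. Since $N_*(T;\rho)\le2$, letting $\rho\downarrow0$ gives $\operatorname{rank}(T-B)\le2\gamma$. Hence $\operatorname{rank}(B-I)\le2\gamma+2$.

Let $E\in\mathbf B$ be the orthogonal projector onto the kernel of $B-I$. Then $\mathbf v^tE\mathbf u=0$, and both $\|E\mathbf u\|^2$ and $\|E\mathbf v\|^2$ are at least $1-\beta$, where $\beta=(8\gamma+8)/(n+1)$. Take $n$ so large that $\beta<1$. The Rayleigh quotients of the pair $(T,B)$ at $E\mathbf u$ and $E\mathbf v$ are $1+y\|E\mathbf u\|^2$ and $1-y\|E\mathbf v\|^2$. So the ratio $\kappa$ of the extreme eigenvalues of $B^{-1}T$ satisfies

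$$\log\kappa\ge\log\frac{1+y(1-\beta)}{1-y(1-\beta)}\ge2y(1-\beta).$$

On the other hand, let $C\in\mathbf B_+$ have the eigenvalue $\sqrt{1+y}$ at odd indices and $\sqrt{1-y}$ at even indices. Then $N(T,C;\rho)=0$ for $\rho=-\frac12\log(1-y)$. The assumed inequality gives $\log\kappa\le-\alpha\log(1-y)$. For small $y$ and large $n$, the two bounds contradict each other. □

We have shown that a single sine transform based preconditioner matches, up to absolute constants, the best clustering available in the algebra at every radius. The proofs in §2 and §3 use only the orthogonality of $S$. They therefore apply without change to cosine, Hartley and multilevel sine transforms, and to diagonal scaling.

The constants in Theorem 1 are small. By contrast, $\Gamma_\epsilon$ and the logarithmic factors in §3 are far too large for direct use, and we have not tried to reduce them. We have made no numerical tests, and the behaviour of the algorithm in floating point arithmetic remains to be studied.
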